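# Mean Residual Pursuit: Entropy Bounds on the Number of Library Searches for ℓ₁-Penalization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We minimize a smooth convex loss plus an ℓ₁ penalty over the span of a bounded library in a Hilbert space. The library is accessed only by searching for the term most correlated with a given vector. One algorithm, told nothing else about the library, comes within order $\varepsilon^2V^2$ of every fit of ℓ₁ norm $V$. The number of searches it needs is controlled by the metric entropy of the convex hull of the library, summed over dyadic scales above $\varepsilon$.

If the Kolmogorov widths of the library are of order $m^{-\alpha}$, then $m$ searches give accuracy of order $V^2m^{-1-2\alpha}$, in place of the familiar $V^2/m$. For every library, no procedure that fits with the terms it has found has a better exponent uniformly over sublibraries. In contrast, the usual fully corrective greedy algorithm can remain at order $V^2/(m\log^2m)$ in a space of dimension $\log_2m+2$.

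## Chapter 1. Introduction

When a function is assembled from a very large library of terms, the expensive operation is the search for the next term. Huang [9] showed that $m$ searches solve the ℓ₁-penalized least squares problem to within order $1/m$. He also showed that much more accurate $m$-term fits exist when the library has small covers, and his sharper risk bounds rest on these fits. His computation bound, however, gains nothing from the covers. We address this gap with four objectives:

1. To give a greedy algorithm for ℓ₁-penalized smooth convex losses whose accuracy adapts to the entropy of the library.
2. To obtain the corresponding conclusion for minimization over a convex hull, which is the Frank–Wolfe problem.
3. To show that the resulting polynomial rates cannot be improved uniformly over sublibraries.
4. To show that searching at the ordinary residual does not achieve these rates, even if all coefficients are refitted at every step.

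### 1.1 Problem Description and Setting

Let $\mathcal H$ be a subset of a real Hilbert space, closed under sign change, with $b=\sup_{h\in\mathcal H}\|h\|<\infty$. Its convex hull is $K$. For a set $S$, let $V_S(f)$ be the infimum of $\sum|\beta_a|$ over finite representations $f=\sum_{a\in S}\beta_aa$, with $V_S=\infty$ off the span of $S$. For a loss $L$, put

$$Q_S(\lambda)=\inf_{f\in\operatorname{span}S}\{L(f)+\lambda V_S(f)\}.$$

We omit the subscript when $S=\mathcal H$. The leading case is the squared error $L(f)=\frac12\|Y-f\|^2$ in the empirical $L_2$ norm.

An exact *search at* $r$ returns a term $h\in\mathcal H$ maximizing $\langle r,h\rangle$. If $T_m$ is the set of terms returned by $m$ searches, then $Q_{T_m}(\lambda)$ is the value reached by solving the ordinary penalized problem on those terms. For squared error, Lemma 3.1 of [9] gives

$$Q_{T_m}(\lambda)\le\inf_f\Big\{L(f)+\lambda V(f)+\frac{2b^2V(f)^2}{m}\Big\},\tag{1.1}$$

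when each term is chosen by optimizing a relaxed update over the library. It gives the same order in $m$ when terms are chosen by inner product.

### 1.2 Summary of the Computation Bounds

Let $\mathcal N(\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover $K$. Let

$$w_j=\inf_{\dim W\le j}\ \sup_{h\in\mathcal H}\operatorname{dist}(h,W)$$

be the Kolmogorov widths of the library. Suppose that $L$ is convex with 1-Lipschitz gradient, that $Q(\lambda)>-\infty$, and that searches are exact. Our algorithm, *mean residual pursuit*, achieves (1.1) with its last term replaced by $C\varepsilon^2V(f)^2$ as soon as

$$m\ge C\Big\{1+\sum_{i\ge0}\log\mathcal N(2^i\varepsilon)\Big\}.\tag{1.2}$$

Here $C$ is universal, and the algorithm is not given $\varepsilon$, $V(f)$ or the entropy. If $w_j\le B(j+1)^{-\alpha}$ for all $j$, then

$$Q_{T_m}(\lambda)\le\inf_f\Big\{L(f)+\lambda V(f)+\frac{C_\alpha B^2V(f)^2}{m^{1+2\alpha}}\Big\}.\tag{1.3}$$

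A library of metric dimension $d$ has $\alpha=1/d$. For such libraries (1.3) attains the order that Makovoz [17] and Lemma 8.4 of [9] obtain by sampling from a known representation of the target.

The idea is simplest for squared error. The Lasso residual on the current terms is the projection of $Y$ on the polyhedron $\{r:|\langle r,h\rangle|\le\lambda\text{ for each current term }h\}$. It is therefore the *mode* of a normal distribution centered at $Y$ and conditioned on this polyhedron. We search at the *mean*, using a slightly larger polyhedron.

A new term that excludes the mean removes a fixed fraction of the probability. The entropy of the library limits how much probability can be lost without improving the fit.

### 1.3 Earlier Work on Greedy Selection

The order $1/m$ goes back to Frank and Wolfe [5], Jones [11] and Barron [2]. It cannot be improved for general bounded libraries [10]. On compact sets, Pokutta [19, Proposition 7.1] shows that Frank–Wolfe iterations have error $o(1/m)$. Faster polynomial rates are known under curvature assumptions on the feasible set, for instance [27]. We make no such assumption.

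The closest results are those of Siegel and Xu [22] and Li and Siegel [15], continued in [28]. They prove entropy rates for orthogonal and Chebyshev greedy algorithms. Those algorithms minimize over the span of the selected terms, and [22] shows that the ℓ₁ norms of their iterates can be unbounded. They therefore do not solve the penalized or the constrained problem. The volume comparison in our Lemma 2.1 follows [15].

Cutting at a center of gravity is due to Levin [14] and Newman [18], and its implementation by sampling to Bertsimas and Vempala [3]. The bounds there depend on the ambient dimension. Central query points are also familiar in column generation [6]. We also use three ideas from elsewhere:

- a posterior mean solves a penalized least squares problem (Gribonval [7]);
- Gaussian small ball probabilities reflect entropy (Kuelbs and Li [12]);
- a maximal log determinant measures the complexity of a set of vectors (as in [25]).

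### 1.4 Layout of the Paper

Chapter 2 constructs a smoothed penalty and measures the gain from one search. Chapter 3 gives the algorithm and its accuracy. The lower bounds are in Chapter 4 and examples are in Chapter 5. One proof is deferred to the appendix.

## Chapter 2. A Smoothed ℓ₁ Penalty

Here we build a penalty close to the ℓ₁ penalty for which every useful search lowers the optimized criterion by a fixed amount.

### 2.1 Assumptions and Library Complexity

**Setting (L).** The library is as in Section 1.1. The loss $L$ is convex and Fréchet differentiable, with

$$L(g)\le L(f)+\langle\nabla L(f),g-f\rangle+\tfrac12\|g-f\|^2\quad\text{for all }f,g.\tag{2.1}$$

The multiplier $\lambda\ge0$ satisfies $Q(\lambda)>-\infty$.

Other smoothness constants are handled by rescaling $L$ and $\lambda$. As in Variant 2 of [9], the searches may be inexact.

**Assumption (G).** For some $c\ge1$, a search at any $r$ returns $h\in\mathcal H$ with $\langle r,h\rangle\ge c^{-1}\sup_{h'\in\mathcal H}\langle r,h'\rangle$.

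**Definition.** The complexity of the library at precision $\varepsilon$ is

$$D(\varepsilon)=\sup\ \log\det\Big(I+\varepsilon^{-2}\sum_i\pi_i\,h_i\otimes h_i\Big).$$

The supremum is over finitely many $h_i\in\mathcal H$ and probability weights $\pi_i$.

The function $D$ is nonincreasing. It is unchanged if the $h_i$ range over $K$, because a convex combination $a=\sum\beta_hh$ satisfies $a\otimes a\preceq\sum\beta_h\,h\otimes h$.

**Lemma 2.1** *For every $\varepsilon>0$:*

1. *$D(\varepsilon)\le b^2/\varepsilon^2$. If $\mathcal H$ spans $q$ dimensions, then also $D(\varepsilon)\le q\log(1+b^2/\varepsilon^2)$.*
2. *$D(\varepsilon)\le2\log\mathcal N(\varepsilon/2)+\frac12$.*
3. *$D(\varepsilon)\le2\int_\varepsilon^\infty\min_{j\ge0}\{j+w_j^2/s^2\}\,ds/s$.*

**Proof:** See the appendix. ∎

### 2.2 The Penalty and Two Lemmas

Fix $\theta>0$ and $\nu>\mu>\lambda$. For a finite set $S\subset K$, let

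$$C_S(\nu)=\{r:|\langle r,a\rangle|\le\nu\text{ for all }a\in S\}.$$

Let $Z$ be standard normal on a finite-dimensional subspace containing $S$. The choice of subspace does not affect the following quantities:

$$\varphi_S(y)=-\theta\log\mathbb P\{y+\sqrt\theta Z\in C_S(\nu)\},\qquad\Gamma_S=-\log\mathbb P\{\sqrt\theta Z\in C_S(\nu-\mu)\}.$$

The function $\varphi_S$ is finite, nonnegative and smooth. It is convex by Prékopa's theorem that marginals of log-concave functions are log-concave [20].

Let $R$ have the distribution of $y+\sqrt\theta Z$ conditioned on $C_S(\nu)$. Differentiating under the integral gives

$$\nabla\varphi_S(y)=y-\mathbb ER.\tag{2.2}$$

With $\varphi_S^*$ the convex conjugate, the smoothed penalty and its optimized criterion are

$$\Omega_S(f)=\varphi_S^*(f)-\tfrac12\|f\|^2,\qquad J_S=\inf_f\{L(f)+\Omega_S(f)\}.$$

On the span of $S$, the Hessian of $\varphi_S$ is $I-\operatorname{Cov}(R)/\theta\preceq I$. Hence $\Omega_S$ is convex.

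**Lemma 2.2** *We have $\mu V_S-\theta\Gamma_S\le\Omega_S\le\nu V_S$. Consequently $J_S$ is attained, and*

$$Q_S(\mu)-\theta\Gamma_S\le J_S\le Q_S(\nu).\tag{2.3}$$

**Proof:** We first show that

$$\tfrac12\operatorname{dist}^2(y,C_S(\nu))\le\varphi_S(y)\le\tfrac12\operatorname{dist}^2(y,C_S(\mu))+\theta\Gamma_S.\tag{2.4}$$

The left inequality is trivial if $y\in C_S(\nu)$. Otherwise $C_S(\nu)$ lies in a half-space at the same distance from $y$, and the normal tail bound applies.

For the right inequality, let $y+v$ be the point of $C_S(\mu)$ nearest to $y$. Then $v\in\operatorname{span}S$. Also $C_S(\nu)\supset y+v+A$, where $A=C_S(\nu-\mu)$. Since $A$ is symmetric, a shift of the normal density and Jensen's inequality give

$$\mathbb P\{\sqrt\theta Z\in v+A\}\ge e^{-\|v\|^2/2\theta}\,\mathbb P\{\sqrt\theta Z\in A\}.$$

This proves (2.4).

The conjugate of $\frac12\operatorname{dist}^2(\cdot,C)$ is $\frac12\|f\|^2+\sup_{r\in C}\langle r,f\rangle$. For $C=C_S(\mu)$ this supremum is $\mu V_S(f)$, by linear programming duality, and likewise for $\nu$. Conjugating (2.4) gives the bounds on $\Omega_S$, and hence (2.3).

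Finally, $V_S\ge V$ because $S\subset K$. So $L+\Omega_S\ge Q(\lambda)+(\mu-\lambda)V_S-\theta\Gamma_S$. The left side is therefore coercive on the span of $S$ and infinite elsewhere. It is also lower semicontinuous, so it has a minimizer. ∎

**Lemma 2.3** *If $|S|\le q$ and $(\nu-\mu)^2\ge9q\varepsilon^2\theta$, where $q\ge1$, then $\Gamma_S\le\frac12D(\varepsilon)+0.003\,q$.*

**Proof:** Put $\tau^2=q\varepsilon^2$. On the span of $S$, let $M=I+\tau^{-2}\sum_{a\in S}a\otimes a$. Then $\log\det M\le D(\varepsilon)$.

Let $Z'$ be centered normal with covariance $M^{-1}$. Since $M\succeq I$, the density of $Z$ is at least $(\det M)^{-1/2}$ times that of $Z'$. Since $M\succeq\tau^{-2}a\otimes a$, each $\langle a,Z'\rangle$ has variance at most $\tau^2$.

Šidák's inequality [21] states that, for a centered normal vector, the probability of an intersection of symmetric slabs is at least the product of their probabilities. Therefore

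$$e^{-\Gamma_S}\ge\mathbb P\Big\{\max_{a\in S}|\langle a,Z\rangle|\le3\tau\Big\}\ge(\det M)^{-1/2}(0.9973)^q.$$

Taking logarithms gives the claim. ∎

### 2.3 The Gain from One Search

**Lemma 2.4** *Assume (L) and (G). Let $f$ minimize $L+\Omega_S$. Put $r=-\nabla L(f)$ and $Q^-=L(f)+\langle r,f\rangle$, and let $h$ be returned by a search at $r$.*

1. *If $\langle r,h\rangle>\nu$, then $J_{S\cup\{h\}}\le J_S-\theta/4$.*
2. *If $\langle r,h\rangle\le\nu$, then $J_S-\theta\log2\le Q^-\le Q(c\nu)$.*

**Remark:** The gain in the first case does not depend on how far $\langle r,h\rangle$ exceeds $\nu$. The gain guaranteed by the usual greedy step is proportional to the square of that excess.

**Proof:** Put $y=f+r$ and $\psi=L-\frac12\|\cdot\|^2$, so that $\nabla\psi(f)=-y$. Since $f$ minimizes $\psi+\varphi_S^*$, we have $y\in\partial\varphi_S^*(f)$. Thus $f=\nabla\varphi_S(y)$, and (2.2) shows that $r=\mathbb ER$. Also $\varphi_S^*(f)=\langle y,f\rangle-\varphi_S(y)$, so

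$$J_S=Q^-+\tfrac12\|f\|^2-\varphi_S(y).\tag{2.5}$$

Let $S'=S\cup\{h\}$. By (2.1), $\psi(g)\le\psi(f)-\langle y,g-f\rangle$ for all $g$. Add $\varphi_{S'}^*(g)$ and minimize over $g$ to obtain

$$J_{S'}\le Q^-+\tfrac12\|f\|^2-\varphi_{S'}(y).\tag{2.6}$$

Take $Z$ on the span of $S'$. Every linear functional of $R$ is log-concave. A real log-concave variable is at least its mean with probability at least $1/e$ [16, Lemma 5.4]. Hence

$$\mathbb P\{\langle R-r,a\rangle\ge0\}\ge\tfrac14\quad\text{for every }a.\tag{2.7}$$

In case 1, take $a=h$. The new constraint removes at least a quarter of the conditional probability. So $\varphi_{S'}(y)-\varphi_S(y)\ge\theta\log(4/3)\ge\theta/4$, and the claim follows from (2.5) and (2.6).

In case 2, take $a=r-y=-f$. If $f\ne0$, the half-space in (2.7) is at distance $\|f\|$ from $y$. Its unconditional probability is at most $\frac12e^{-\|f\|^2/2\theta}$, so

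$$\tfrac14e^{-\varphi_S(y)/\theta}\le\tfrac12e^{-\|f\|^2/2\theta}.$$

Thus $\frac12\|f\|^2-\varphi_S(y)\le\theta\log2$, which also holds when $f=0$. With (2.5), this gives the first inequality.

For the second, Assumption (G) gives $\langle r,g\rangle\le c\nu V(g)$ for all $g$ in the span of $\mathcal H$. By convexity, $L(g)\ge Q^--\langle r,g\rangle\ge Q^--c\nu V(g)$. ∎

## Chapter 3. Mean Residual Pursuit and ℓ₁-Penalized Optimization

It remains to choose $\theta,\mu,\nu$ without knowing the complexity of the library or the ℓ₁ norm of a good fit.

### 3.1 Description of Mean Residual Pursuit

The algorithm keeps the set $T$ of all terms returned so far, an allowance $\eta$ added to the multiplier, and a provisional ℓ₁ norm $u$.

**Definition (Mean Residual Pursuit).** Search at $r=-\nabla L(0)$ to obtain $h_1$, and put $\xi=\langle r,h_1\rangle-\lambda$. If $\xi\le0$, stop. Otherwise set $\eta=\xi/2$ and $u=\xi/(2\|h_1\|^2)$, and repeat the following stage.

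1. Set $\nu=\lambda+\eta$, $\mu=\lambda+\eta/2$ and $\delta=\eta u$. Let $f_0$ attain $Q_0=Q_T(\nu)$. Let $S_0=\{f_0/V_T(f_0)\}$, or $S_0=\emptyset$ if $f_0=0$. Set $k=1$.
2. Begin a trial with $S=S_0$ and $\theta=28\delta/k$. Up to $k$ times, compute $f$, $r$, $Q^-$ and $h$ as in Lemma 2.4, and add $h$ to $T$. If $\langle r,h\rangle>\nu$, add $h$ to $S$ and continue. Otherwise end the trial and call $Q^-$ its *certificate*.
3. After the trial, take the first option that applies.
   - (a) If there is a certificate and $Q_T(\mu)\le Q^-+\delta$, halve $\eta$ and end the stage.
   - (b) If $Q_T(\mu)\le Q_0-6\delta$, double $u$ and end the stage.
   - (c) Otherwise double $k$ and return to step 2.

Apart from the searches, these steps solve only convex problems on the span of the terms already found.

### 3.2 Computational Accuracy

**Theorem 3.1 (Accuracy of mean residual pursuit)** *Assume (L) and (G). For every $\varepsilon>0$ and every*

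$$m\ge1+160\sum_{i\ge0}D(2^i\varepsilon),$$

*the set $T_m$ of terms returned by the first $m$ searches (or by the only search, if the algorithm stops) satisfies*

$$Q_{T_m}(\lambda)\le\inf_{f\in\operatorname{span}\mathcal H}\big\{L(f)+c\lambda V(f)+(90c\,\varepsilon)^2V(f)^2\big\}.\tag{3.1}$$

**Remarks:**

1. The factor $c$ on the penalty is the same price for inexact search as in Variant 2 of [9].
2. The theorem implies (1.2). For $s\le b$ we have $\mathcal N(s/2)\ge2$, so Lemma 2.1 gives $D(s)\le3\log\mathcal N(s/2)$. The scales above $b$ contribute at most $4/3$ to the sum. Now replace $\varepsilon$ by $2\varepsilon$.

**Proof:** The first search and convexity give, for all $f$,

$$L(f)\ge L(0)-c(\lambda+\xi)V(f).\tag{3.2}$$

If $\xi\le0$, this proves (3.1). Assume from now on that $\xi>0$.

*Step 1: two invariants.* We claim that at the start of every stage

$$Q_T(\lambda+\eta)\le Q\big(c(\lambda+2\eta)\big)+2\eta u,\tag{3.3}$$

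$$Q_T(\lambda)\le L(f)+c\lambda V(f)\quad\text{whenever }cV(f)\le u.\tag{3.4}$$

Initially $2\eta=\xi$, so (3.3) follows from (3.2) and $Q_T(\lambda+\eta)\le L(0)$. Minimizing (2.1) along $h_1$ gives

$$Q_T(\lambda)\le L(0)-\frac{\xi^2}{2\|h_1\|^2}=L(0)-\xi u.$$

With (3.2), this proves (3.4). Enlarging $T$ preserves both invariants.

After option (a), Lemma 2.4 gives $Q_T(\lambda+\eta/2)\le Q(c(\lambda+\eta))+\eta u$. This is (3.3) for the new $\eta$, and (3.4) is unaffected.

After option (b), we have by (3.3)

$$Q_T(\lambda)\le Q_0-6\eta u\le L(f)+c\lambda V(f)+2\eta\,cV(f)-4\eta u.$$

This gives (3.4) with $2u$ in place of $u$. Doubling $u$ only weakens (3.3). The claim follows.

Put $t=\eta/u$. If $cV(f)>u$, then $2\eta\,cV(f)+2\eta u\le4tc^2V(f)^2$. The two invariants therefore imply, for every $f$,

$$Q_T(\lambda)\le L(f)+c\lambda V(f)+4tc^2V(f)^2.\tag{3.5}$$

Initially $t=\|h_1\|^2$. Each stage halves $t$, whichever way it ends.

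*Step 2: the length of a stage.* Write $D_t=D(\sqrt t/45)$. Within a trial, $|S|\le k+1\le2k$, and

$$\frac{(\nu-\mu)^2}{\theta}=\frac{kt}{112}\ge9(k+1)\frac{t}{45^2}.$$

Lemma 2.3 gives $\Gamma_S\le\frac12D_t+0.003(k+1)$. If $k\ge16D_t+22$, it follows that $\Gamma_S+\log2\le k/28$, that is,

$$\theta(\Gamma_S+\log2)\le\delta.$$

Consider a trial with such a $k$, and let $S$ be its final set. Every member of $S$ has $V_T\le1$. So $Q_T(\mu)\le Q_S(\mu)\le J_S+\theta\Gamma_S$ by (2.3).

If the trial ends with a certificate, Lemma 2.4 gives $Q_T(\mu)\le Q^-+\delta$, so option (a) applies. Otherwise the trial adds $k$ terms. Since $J_{S_0}\le Q_{S_0}(\nu)\le Q_0$, Lemma 2.4 gives

$$Q_T(\mu)\le Q_0-k\theta/4+\delta=Q_0-6\delta,$$

so option (b) applies.

The last trial of the stage therefore has $k<32D_t+44$, and the stage uses fewer than $64D_t+88$ searches. Because $t\le\|h_1\|^2$, we have $D_t\ge\log(1+45^2)>7$. Hence the stage uses at most $80D_t$ searches.

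*Step 3: summing over stages.* Inequality (3.5) implies (3.1) once $\sqrt t/45\le\varepsilon$. Among the stages before that time, at most two have $\sqrt t/45$ in any one interval $(2^i\varepsilon,2^{i+1}\varepsilon]$. Each of these uses at most $80D(2^i\varepsilon)$ searches. Adding the first search gives the stated count. ∎

**Corollary 3.2 (Polynomial rates)** *Assume (L) and (G). Let $\alpha\ge0$ and $p=2/(1+2\alpha)$. Suppose that either*

- *$w_j\le B(j+1)^{-\alpha}$ for all $j\ge0$, or*
- *$b\le B$ and $\log\mathcal N(\varepsilon)\le(B/\varepsilon)^p$ for all $\varepsilon>0$.*

*Then for every $m\ge1$, with $C_\alpha$ depending only on $\alpha$,*

$$Q_{T_m}(\lambda)\le\inf_f\big\{L(f)+c\lambda V(f)+C_\alpha c^2B^2V(f)^2m^{-1-2\alpha}\big\}.$$

**Proof:** In the first case, take $j=\lfloor(B/s)^p\rfloor$ in part 3 of Lemma 2.1. The minimum there is at most $2(B/s)^p$, so $D(\varepsilon)\le(4/p)(B/\varepsilon)^p$. In the second case, use part 2 for $\varepsilon\le B$ and part 1 for $\varepsilon>B$. These give $D(\varepsilon)\le9(B/\varepsilon)^p$.

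In either case the sum in Theorem 3.1 is bounded by a geometric series. For $m\ge2$ we may take $\varepsilon$ of order $Bm^{-1/p}$. For $m=1$, use (3.5) with $t=\|h_1\|^2\le B^2$. ∎

The case $\alpha=0$ recovers the order of (1.1) for every bounded library.

### 3.3 Convex Weights

**Corollary 3.3** *Let $\mathcal G$ be any set with $\|g\|\le b$ on $\mathcal G$, over which linear functionals can be maximized exactly. Let $D$ be the complexity of $\mathcal G\cup-\mathcal G$. Let $L$ be convex and satisfy (2.1), with $\|\nabla L\|\le G$ on $\operatorname{conv}\mathcal G$. Given positive $b$, $G$ and $\varepsilon$, at most*

$$C\sum_{i\ge0}D(2^i\varepsilon)+C\log^2(2+Gb/\varepsilon^2)$$

*searches of $\mathcal G$ yield a convex combination $\hat f$ of the returned terms with $L(\hat f)\le\inf_{\operatorname{conv}\mathcal G}L+C\varepsilon^2$. The constant $C$ is universal.*

**Proof:** Put $\lambda=Gb$ and $A=\lambda/\varepsilon$. Add one coordinate to the space. Use the library $\{\pm(g,A):g\in\mathcal G\}$ and the loss

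$$\tilde L(f,z)=L(f)+\tfrac12(z-A)^2-\lambda z/A.$$

One search of this library takes two searches of $\mathcal G$.

Consider coefficients $\beta$ whose positive and negative parts have total masses $\beta^+$ and $\beta^-$. Put $\Delta=\beta^+-\beta^--1$ and $f_\beta=\sum\beta_gg$. The penalized criterion equals

$$L(f_\beta)+\tfrac12A^2\Delta^2+2\lambda\beta^-.$$

Let $f'$ be the convex combination obtained by normalizing the positive part, or any returned term if $\beta^+=0$. Then $\|f_\beta-f'\|\le b(|\Delta|+2\beta^-)$. By convexity, the criterion is at least

$$L(f')-\lambda|\Delta|+\tfrac12A^2\Delta^2\ge L(f')-\varepsilon^2/2.$$

In particular, Setting (L) holds. For convex weights the criterion equals $L(f_\beta)$ and the ℓ₁ norm is one. Theorem 3.1 thus gives the claimed accuracy.

By Fischer's determinant inequality, the added coordinate raises $D(s)$ by at most $\log(1+A^2/s^2)$. Summing over $s=2^i\varepsilon$ gives the second term of the count. ∎

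### 3.4 Computation Time for Squared Error

For squared error, a Monte Carlo average can replace the exact mean. In this case $y=Y$ always, and $J_S=\frac12\|Y\|^2-\varphi_S(Y)$. Thus (2.5) and (2.6) hold for any $r$, with $f=Y-r$, and Lemma 2.4 needs only (2.7).

A real log-concave density with unit variance is at most one [16, Lemma 5.5], and $1/e-1/10>1/4$. So (2.7) holds provided that, for every $a$, $|\langle r-\mathbb ER,a\rangle|$ is at most a tenth of the standard deviation of $\langle R,a\rangle$.

Let $r$ be the average of $N$ independent draws of $R$, with $Z$ on the span of $S$. By Markov's inequality, the condition fails with probability at most $100|S|/N$. Enlarging the space of $Z$ only increases the standard deviations. Hence $N=100m^2/\rho$ serves all $m$ searches with probability at least $1-\rho$.

Log-concave distributions can be sampled, to small total variation error, in time polynomial in the dimension and in the logarithm of the ratio of their outer and inner scales [16]. Here the dimension is at most $m$, and the outer scale is at most $\sqrt{m\theta}$. For the inner scale, the polyhedron contains the ball of radius $\nu/b$ about zero, which can be contracted toward the mode. The update rules make the logarithm of the ratio $O(m+\log(b\|Y\|/\xi))$.

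The number of arithmetic operations and inner products outside the searches is therefore polynomial in $m$, $1/\rho$ and $\log(b\|Y\|/\xi)$.

## Chapter 4. Limits on Computational Accuracy

Throughout this chapter $L(f)=\frac12\|Y-f\|^2$ and searches are exact.

### 4.1 Arbitrary Procedures

**Theorem 4.1** *For every library, every $\lambda\ge0$ and every $m$ with $w_{16m}>0$, there are a response $Y$ and a sublibrary $\mathcal H'=\{\pm h_1,\dots,\pm h_{2m}\}$ with the following properties. The minimizer over $\mathcal H'$ has ℓ₁ norm one, and every $T\subset\mathcal H'$ with $|T|\le m$ satisfies*

$$Q_T(\lambda)\ge Q_{\mathcal H'}(\lambda)+\frac{w_{16m}^2}{256\,m}.$$

**Remark:** Suppose some procedure that fits with the terms it has found has accuracy $O(V^2m^{-1-2\alpha})$, uniformly over finite sublibraries and responses. The theorem then forces $w_j=O(j^{-\alpha})$. By Corollary 3.2, mean residual pursuit has the same order of accuracy on $\mathcal H$ and on all its sublibraries.

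**Proof:** Put $q=16m$. Choose $h_1,\dots,h_q\in\mathcal H$ whose Gram matrix $G$ has at least half the supremum of such determinants. Let $W_i$ be the span of all of them except $h_i$.

Replacing $h_i$ by $h$ multiplies the determinant by $\operatorname{dist}^2(h,W_i)/\operatorname{dist}^2(h_i,W_i)$. This ratio is at most two, so $\operatorname{dist}^2(h_i,W_i)\ge w_q^2/2$. The reciprocals of these squared distances are the diagonal entries of $G^{-1}$. Hence $\operatorname{tr}G^{-1}\le2q/w_q^2$, and at least half the eigenvalues of $G$ are at least $w_q^2/4$. Thus $G\succeq(w_q^2/4)\Pi$ for an orthogonal projection $\Pi$ of rank $q/2$.

We use the restricted invertibility theorem of [24]. For a matrix $M$ with $q$ columns and $0<\kappa<1$, it provides $\lfloor\kappa^2\|M\|_F^2/\|M\|^2\rfloor$ columns whose Gram matrix is at least $(1-\kappa)^2\|M\|_F^2/q$ times the identity. Take $M=\Pi$ and $\kappa=1/2$. After relabeling,

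$$\Big\|\sum_{i\le2m}\beta_ih_i\Big\|^2\ge\frac{w_q^2}{32}\sum_{i\le2m}\beta_i^2\quad\text{for all }\beta.$$

Let $f^\circ=\frac1{2m}\sum_{i\le2m}h_i$. Choose $z$ with $\langle z,h_i\rangle=1$ for $i\le2m$, and put $Y=f^\circ+\lambda z$. Since $\langle z,f\rangle\le V_{\mathcal H'}(f)$, expanding the square gives

$$L(f)+\lambda V_{\mathcal H'}(f)\ge L(f^\circ)+\lambda+\tfrac12\|f-f^\circ\|^2.$$

So $f^\circ$ is the minimizer. A fit using $m$ terms omits at least $m$ coefficients of size $1/(2m)$. It therefore has $\|f-f^\circ\|^2\ge w_q^2/(128m)$. ∎

### 4.2 Searching at the Ordinary Residual

The *fully corrective* algorithm starts with no terms, searches at the current Lasso residual, and then solves the Lasso on all terms found. The next example makes it count in binary.

The constraints in the example are the cover inequalities for lexicographic order, which are familiar from knapsack polytopes [13]. An exponential example for a related method of Wolfe is in [4]. What we need here, in addition, is that the error stays nearly as large as (1.1) permits.

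**Theorem 4.2** *Let $k\ge2$, $m=2^{k-1}$ and $\lambda=1$. There are a library in the unit ball of $\mathbb R^{k+1}$ and a response whose minimizer has $V\le4k+1$, such that the fully corrective algorithm has*

$$Q_{T_m}(1)-Q(1)\ge\frac1{16m}.$$

*Each of these $m$ searches has a unique answer. On the same problem, mean residual pursuit achieves a smaller error in $O(k^3)$ searches.*

**Proof:** Let $e_0,\dots,e_k$ be the standard basis. Put $s=2^{-k-1}$ and $p_j=2^{-j}-s$. For nonempty $A\subset\{1,\dots,k\}$, define

$$\kappa_A=\frac1{4k-|A|},\qquad t_A=\kappa_A(|A|-s),\qquad h_A=(1-t_A)e_0+\kappa_A\sum_{j\in A}e_j.$$

Both $\kappa_A$ and $t_A$ lie in $(0,1/3]$, and $\|h_A\|^2\le1-t_A+\frac23t_A\le1$. The library consists of the $e_j$, the $h_A$ and their negatives. The response is

$$Y=(1+4k)e_0+\sum_{j\ge1}(1+p_j)e_j.$$

All residuals below have positive coordinates, so the negative terms play no part. Call $\langle r,h\rangle-1$ the *excess* of $h$. At $r=r_0e_0+\sum_{j\ge1}(1-sx_j)e_j$, the excess of $h_A$ is

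$$\kappa_As\Big(1-\sum_{j\in A}x_j\Big)+(1-t_A)(r_0-1).\tag{4.1}$$

*The first $k+1$ searches.* At $r=Y$, the term $e_0$ has excess $4k$. Each other $e_j$ has excess $p_j<1$, and $h_A$ has excess at most $\kappa_A+4k(1-t_A)<4k$. So $e_0$ is chosen.

After $e_0,\dots,e_{j-1}$ are chosen, the corresponding residual coordinates equal one. Then $e_j$ has the largest excess among the basis vectors, namely $p_j$. Every $h_A$ has excess at most $\frac13(s+\sum_{i\ge j}p_i)\le\frac23p_j$. So the algorithm chooses $e_0,\dots,e_k$ in order.

*The counter.* For $0\le N<2^k$, let $x(N)$ be the vector of binary digits of $N$, most significant first. Let $A(N)$ be the set of its zero positions. We claim that after $N$ further searches the added terms are $h_{A(0)},\dots,h_{A(N-1)}$, and the residual has $r_0=1$ and $x=x(N)$.

Suppose the terms are as claimed. We check that this $r$ satisfies the Lasso optimality conditions. For $N'<N$, some digit is one in $N$ and zero in $N'$. So by (4.1), no chosen term has positive excess. It remains to write

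$$Y-r=4ke_0+\sum_{j\ge1}(p_j+sx_j)e_j$$

as a nonnegative combination of chosen terms with zero excess.

For each $i$ with $x_i=1$, let $A_i=\{i\}\cup\{j<i:x_j=0\}$. This set is $A(N')$ for the number $N'<N$ that agrees with $N$ before position $i$, has zero there, and has ones afterward. So $h_{A_i}$ has been chosen, and its excess is zero. Give it the coefficient $2^{-i}/\kappa_{A_i}$.

These terms match $Y-r$ exactly in each coordinate $i$ with $x_i=1$. In a coordinate $j$ with $x_j=0$, the remainder is at least $p_j-\sum_{i=j+1}^k2^{-i}=s>0$. In coordinate zero, it is at least $4k(1-\sum_{i=1}^k2^{-i})>0$. These remainders are supplied by $e_j$ and $e_0$, which have zero excess. Hence $r$ is the residual.

If $N<2^k-1$, the terms with positive excess are the $h_A$ with $A\subset A(N)$. Since $\kappa_A$ increases with $|A|$, the next search returns $h_{A(N)}$. This proves the claim by induction.

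*The error.* At $N=2^k-1$ no excess is positive, so the fit is optimal. Its ℓ₁ norm is $\langle r,Y-r\rangle\le4k+1$.

At every step the criterion equals $\frac12\|Y\|^2-\frac12\|Y-r\|^2$. While $N<2^{k-1}$ we have $x_1=0$, so the criterion exceeds its minimum by at least

$$\tfrac12\big[\tfrac14-(\tfrac12-s)^2\big]\ge\frac s4=\frac1{16m}.$$

The criterion is no smaller during the first $k+1$ searches, so this covers all of the first $m$.

Finally, apply Theorem 3.1 with $\varepsilon$ a small multiple of $1/(k\sqrt m)$. Since $D(\varepsilon)\le(k+1)\log(1+\varepsilon^{-2})$, the number of searches needed is $O(k^3)$. ∎

These libraries satisfy $w_j\le(k+1)^\alpha(j+1)^{-\alpha}$. The fully corrective algorithm therefore satisfies no bound of the form (1.3) with $\alpha>0$.

## Chapter 5. Examples

Searches are taken to be exact in these examples.

### 5.1 Libraries of Finite Metric Dimension

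Consider the regression setting of [9]. The observations are independent and identically distributed, the regression function $f^*$ is bounded, and the errors satisfy Bernstein's moment condition. Suppose the library is bounded and has empirical $L_2$ covers of size $O(\varepsilon^{-d})$, uniformly over samples.

Corollary 2.6, Theorem 4.2 and Corollary 4.3 of [9] provide a multiplier $\lambda_n$ of order $n^{-(d+2)/(2d+2)}$, up to logarithms, with the following property. If a fit has penalized criterion within $A_\beta$ of that of each $f_\beta$, then its truncated version has risk at most a constant times

$$\inf_\beta\big\{\|f_\beta-f^*\|^2+\lambda_n\|\beta\|_1+\mathbb EA_\beta\big\}+\lambda_n.$$

The span of a cover shows that $w_j=O((j+1)^{-1/d})$. Corollary 3.2 then gives $A_\beta=O(\|\beta\|_1^2m^{-1-2/d})$.

For targets of finite ℓ₁ norm, risk of order $\lambda_n$ is thus reached with $n^{d/(2d+2)}$ searches. The bound (1.1) requires $n^{(d+2)/(2d+2)}$, up to logarithms. For step functions on the line, where $d=2$, these counts are $n^{1/3}$ and $n^{2/3}$.

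### 5.2 Neural Networks

Consider the terms $\pm(a\cdot x+t)_+^k$ in $L_2$ of the unit ball of $\mathbb R^d$, where $d\ge2$, $\|a\|=1$ and $|t|\le2$. The entropy numbers of their convex hull are of order $m^{-1/2-(2k+1)/(2d)}$ [23]. For any loss satisfying (L), $m$ single-neuron searches therefore solve the penalized problem to accuracy $O(V^2m^{-1-(2k+1)/d})$.

### 5.3 Kernel Quadrature

Kernel herding minimizes the distance to a mean embedding over the convex hull of the kernel sections [1]. Take a Matérn kernel on $[0,1]^d$ whose native space is the Sobolev space of order $s>d/2$. Interpolation on a grid gives $w_j=O(j^{1/2-s/d})$ [26].

For any target probability measure, Corollary 3.3 yields from $m$ searches a rule with convex weights and worst-case error $O(m^{-s/d})$. This is the optimal order for the uniform measure, whereas the standard herding bound is $O(m^{-1/2})$. Fast rules with positive weights can also be built by a different route, from samples and spectral information [8].

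### 5.4 Concluding Comment

Several limitations remain. We count searches and do not make an individual search any easier. Our constants are large. Polynomial running time between searches has been established only for squared error. When the entropy grows more slowly than any power of $1/\varepsilon$, the sum over scales in (1.2) can exceed $\log\mathcal N(\varepsilon)$ by a logarithmic factor.

For polynomial rates, the conclusion is exact up to constants. Any such rate at which $m$-term fits exist, uniformly over sublibraries and responses, is attained by $m$ searches with the ℓ₁ penalty in force.

## Chapter 6. Appendix

### 6.1 Proof of Lemma 2.1

Let $\Sigma=\sum_i\pi_i\,h_i\otimes h_i$ have eigenvalues $x_1\ge x_2\ge\cdots$. Their sum is at most $b^2$, and the log determinant is $\sum_l\log(1+x_l/\varepsilon^2)$. Part 1 follows.

For part 2, let $G_U$ be the Gram matrix of the terms indexed by $U$. The expansion in principal minors is

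$$\det(I+\varepsilon^{-2}\Sigma)=\sum_U\varepsilon^{-2|U|}\det G_U\prod_{i\in U}\pi_i.$$

Suppose $|U|=j$ and these terms are linearly independent. Their symmetric convex hull lies in $K$ and has $j$-dimensional volume $2^j\sqrt{\det G_U}/j!$. This volume is at most $\mathcal N(\varepsilon/2)\,\omega_j(\varepsilon/2)^j$, where $\omega_j$ is the volume of the unit ball in $\mathbb R^j$.

Also $\sum_{|U|=j}\prod_{i\in U}\pi_i\le1/j!$. The duplication formula for the gamma function gives $j!\,\omega_j^2\le(2\pi)^j$. Hence

$$\det(I+\varepsilon^{-2}\Sigma)\le\mathcal N(\varepsilon/2)^2\sum_{j\ge0}\frac{j!\,\omega_j^2}{16^j}\le\frac{\mathcal N(\varepsilon/2)^2}{1-\pi/8}.$$

Since $-\log(1-\pi/8)<1/2$, part 2 follows.

For part 3, use the identity

$$\log\Big(1+\frac{x}{\varepsilon^2}\Big)=2\int_\varepsilon^\infty\frac{x}{x+s^2}\,\frac{ds}{s}.$$

For every subspace $W$ of dimension at most $j$, the variational characterization of eigenvalues gives $\sum_{l>j}x_l\le\sum_i\pi_i\operatorname{dist}^2(h_i,W)$. Thus $\sum_{l>j}x_l\le w_j^2$, and

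$$\sum_l\frac{x_l}{x_l+s^2}\le j+\frac{w_j^2}{s^2}.$$

Minimize over $j$ and integrate. ∎
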